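\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Capacity of Asymmetric Leaky Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), a user retrieves one of $K$ long messages from $N$ replicated, non-colluding databases that share randomness. The probability of a query may change with the desired index by a factor of at most $e^\epsilon$, and the user may learn at most $\delta$ bits about the other messages per desired bit. Samy, Attia, Tandon and Lazos introduced this model and located its optimal download cost $D^*(\epsilon,\delta)$ within a factor of $\frac{N-e^{-\epsilon}}{N-1}$.

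We determine $D^*(\epsilon,\delta)$ for all $N,K\ge2$, all finite $\epsilon\ge0$ and all $\delta\ge0$, when the amount of shared randomness is unrestricted. As a function of $\delta$, it is the nonincreasing convex envelope of three explicit points. Two of them come from known schemes. The third comes from a scheme that downloads the same interference from $N-1$ databases, and it is needed whenever $N\ge3$ and $e^\epsilon>N(K-1)$. If $N=2$, or $K=2$, or $e^\epsilon\ge(N-\frac12)(K-1)$, we also determine the entire tradeoff among download cost, database leakage and shared randomness. The converses cover nonlinear schemes.
\end{abstract}

\section{Introduction}
The records that a user requests from an online service can reveal a great deal about that user. Private information retrieval (PIR), introduced by Chor \emph{et al.}~\cite{chor}, hides the index of the requested message from each database (DB). The DBs may have a privacy requirement of their own, namely that the user learn only the requested message. Imposing both requirements gives symmetric PIR (SPIR)~\cite{gertner}. For long messages, efficiency is measured by the download cost, the number of bits downloaded per desired bit. The capacity is the reciprocal of the least download cost.

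\textbf{Capacity Results under Perfect Privacy}: For $K$ messages replicated at $N$ non-colluding DBs, Sun and Jafar showed that the optimal download cost of PIR is $1+\frac1N+\dots+\frac1{N^{K-1}}$~\cite{sj}. They also showed that SPIR costs $\frac N{N-1}$ and needs $\frac1{N-1}$ bits of shared randomness per desired bit~\cite{spir}. Tian \emph{et al.}~\cite{tsc} gave an optimal PIR code in which each DB returns a single sum of sub-packets. Guo \emph{et al.}~\cite{guo} found the tradeoff between PIR and SPIR when user privacy is perfect and a bounded amount of information about the undesired messages may leak.

\textbf{Leakage in Both Directions}: Differentially private queries were studied by Toledo \emph{et al.}~\cite{toledo} and Samy \emph{et al.}~\cite{lpir}, and other measures of user leakage in~\cite{lin,anand}. Samy, Attia, Tandon and Lazos~\cite{alpir} combined a likelihood-ratio budget $\epsilon$ for the user with a mutual-information budget $\delta$ for the DBs. For this AL-PIR model they proved
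\begin{equation}\label{eq:old}
1+\frac1{Ne^\epsilon-1}-\frac{\min(\delta,\delta_2)}{(Ne^\epsilon)^{K-1}-1}\le D^*(\epsilon,\delta)\le 1+\frac1{N-1}-\frac{e^\epsilon\min(\delta,\delta_1)}{N^{K-1}-1},
\end{equation}
where $\delta_1=\frac{N^{K-1}-1}{(N-1)(e^\epsilon+N^{K-1}-1)}$ and $\delta_2=\sum_{j=1}^{K-1}(Ne^\epsilon)^{-j}$. The two bounds meet at $\epsilon=0$.

Zhao \emph{et al.}~\cite{zhao} later optimized the query distribution of the code in~\cite{tsc}, without a DB privacy constraint. Recent extensions treat side information~\cite{huangfu} and graph-based storage~\cite{seshadri}. Splitting each message between the scheme of~\cite{zhao} and SPIR immediately improves the upper bound in~\eqref{eq:old}, and we take this combination as the benchmark. We know of no earlier converse for AL-PIR stronger than~\eqref{eq:old}.

\textbf{Summary of contributions--} We close the gap in~\eqref{eq:old} for $N,K\ge2$ and finite $\epsilon$.
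\begin{itemize}
\item We give a scheme in which $N-1$ DBs return the same interference. The repeated queries conceal the desired index, while the repeated answers leak only once. For $N\ge3$ and $e^\epsilon>N(K-1)$, this beats the benchmark on the interior of its sloped segment.
\item We prove a matching converse for every $(\epsilon,\delta)$. It compares the entropies of the answers for each realization of the queries, and accounts for the redundancy among them.
\item We find all achievable triples of leakage, download cost and shared randomness when $N=2$, or $K=2$, or $e^\epsilon\ge(N-\frac12)(K-1)$. For the other parameters we only bound the minimum shared randomness.
\end{itemize}

\section{System Model: Asymmetric Leaky PIR}
We use the model of~\cite{alpir}. Each of $N\ge2$ DBs stores $K\ge2$ independent uniform messages $W_1,\dots,W_K$ of $L$ bits. We write $[a:b]=\{a,\dots,b\}$, $W_V=(W_i)_{i\in V}$ and $x^\pm=\max(\pm x,0)$. The DBs share a random variable $S$ that is independent of the messages and unknown to the user. To retrieve $W_k$, the user draws discrete queries $Q^{(k)}=(Q^{(k)}_1,\dots,Q^{(k)}_N)$ independently of the messages and $S$. DB$_n$ returns $A_n^{(k)}$, a fixed function of $Q_n^{(k)}$, the messages and $S$. Let $A^{(k)}$ denote all the answers. The following must hold for all $k,k',n,q$.

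\medskip
\textbf{Correctness:} $H(W_k\mid Q^{(k)},A^{(k)})/L\to0$ as $L\to\infty$.

\textbf{$\delta$-DB privacy:} $I(W_{[1:K]\setminus k};Q^{(k)},A^{(k)})\le\delta L$.

\textbf{$\epsilon$-user privacy:} $\Pr\{Q_n^{(k)}=q\}\le e^\epsilon\Pr\{Q_n^{(k')}=q\}$.
\medskip

In~\cite{alpir}, the last condition is imposed on the query and answer together, given any subset of the messages. The two forms are equivalent, because the law of the answer given the query does not depend on $k$.

\medskip\noindent
\textbf{Communication cost and shared randomness:} The download cost of a scheme is $\frac1L\sum_nH(A_n^{(k)})$, averaged over $k$. Our schemes have the same cost for every $k$, so the results also hold for the worst $k$. Fix $0\le\epsilon<\infty$. A triple $(\delta,D,\alpha)$ is \emph{achievable} if some sequence of schemes with $L\to\infty$ meets the three conditions, with limiting download cost at most $D$ and limiting $H(S)/L$ at most $\alpha$. For a given $\delta$, the infima of $D$ and of $\alpha$ over achievable triples are $D^*(\epsilon,\delta)$ and $\alpha^*(\epsilon,\delta)$.

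\section{Main Results and Discussion}
Throughout, $M=N-1$, $t=e^\epsilon$ and $\tau=(K-1)/t$. Define
\[
\delta_T=\frac1M\left[1-\Big(\frac t{t+M}\Big)^{K-1}\right],\qquad
\delta_R=1-\Big(\frac{Mt}{Mt+1}\Big)^{K-1},
\]
and the three triples
\[
P_S=\Big(0,\frac NM,\frac1M\Big),\qquad P_T=(\delta_T,1+\delta_T,0),\qquad P_R=(\delta_R,1+M\delta_R,0).
\]
They belong to SPIR~\cite{spir}, to the scheme of~\cite{zhao}, and to the repetition scheme, respectively. In the $(\delta,D)$ plane, $P_R$ lies strictly below the line through $P_S$ and $P_T$ exactly when
\begin{equation}\label{eq:star}
\frac1{\delta_R}-\frac1{\delta_T}>(N-1)(N-2).
\end{equation}
If \eqref{eq:star} fails, let
\begin{equation}\label{eq:two}
d(\epsilon,\delta)=\frac NM-\Big(\frac1{M\delta_T}-1\Big)\min(\delta,\delta_T).
\end{equation}
If \eqref{eq:star} holds, let
\begin{equation}\label{eq:three}
d(\epsilon,\delta)=\begin{cases}
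\frac NM-\big(\frac1{M\delta_R}-M\big)\delta,&0\le\delta\le\delta_R,\\[3pt]
1+\delta_T+\frac{M\delta_R-\delta_T}{\delta_T-\delta_R}\,(\delta_T-\delta),&\delta_R\le\delta\le\delta_T,\\[3pt]
1+\delta_T,&\delta\ge\delta_T.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:ub}
For $N,K\ge2$ and $0\le\epsilon<\infty$, every convex combination of $P_S,P_T,P_R$ is achievable with zero error. In particular, $D^*(\epsilon,\delta)\le d(\epsilon,\delta)$ for all $\delta\ge0$. This cost is attained with $\alpha=\frac1M(1-\delta/\delta_R)^+$ if \eqref{eq:star} holds, and with $\alpha=\frac1M(1-\delta/\delta_T)^+$ otherwise.
\end{theorem}

\begin{theorem}\label{thm:lb}
For $N,K\ge2$, $0\le\epsilon<\infty$ and $\delta\ge0$, every achievable triple $(\delta,D,\alpha)$ has $D\ge d(\epsilon,\delta)$. Hence
\[
D^*(\epsilon,\delta)=d(\epsilon,\delta).
\]
\end{theorem}

\begin{theorem}\label{thm:region}
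Let $N,K\ge2$ and $0\le\epsilon<\infty$. Suppose that
\begin{equation}\label{eq:range}
N=2,\quad\text{or}\quad K=2,\quad\text{or}\quad t\ge\big(N-\tfrac12\big)(K-1).
\end{equation}
Then a triple is achievable if and only if it is coordinatewise at least a convex combination of $P_S,P_T,P_R$, and $\alpha^*(\epsilon,\delta)=\frac1M(1-\delta/\delta_R)^+$. Whether or not \eqref{eq:range} holds,
\begin{equation}\label{eq:alpha}
\frac1M\Big(1-\frac{N\delta}{\min(\tau,1)}\Big)^+\le\alpha^*(\epsilon,\delta)\le\frac1M\Big(1-\frac{(N-1)\delta}{\min(\tau,1)}\Big)^+.
\end{equation}
\end{theorem}

Theorem~\ref{thm:ub} is proved in Section~\ref{sec:ub}, and Theorems~\ref{thm:lb} and~\ref{thm:region} in Section~\ref{sec:lb}. Table~\ref{tab} compares the optimal cost with the earlier bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
&$\delta=0$&$\delta=0.05$&$\delta=0.09$&$\delta=0.16$\\\hline
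Upper bound of \cite{alpir}&1.5000&1.4875&1.4775&1.4600\\
Scheme of \cite{zhao} combined with SPIR&1.5000&1.3923&1.3061&1.1585\\
$D^*(\epsilon,\delta)$&1.5000&1.3342&1.2015&1.1585\\
Lower bound of \cite{alpir}&1.0169&1.0169&1.0169&1.0169
\end{tabular}
\caption{Download costs for $N=3$, $K=5$ and $e^\epsilon=20$.}\label{tab}
\end{table}

\begin{remark}[\textbf{When repetition helps}]\label{rem:when}
Condition \eqref{eq:star} fails if $N=2$ or $t\le(N-\frac12)(K-1)$. It holds if $N\ge3$ and $t>N(K-1)$. For $N\ge3$ and $K=2$, it is equivalent to $t>N$.
\end{remark}

\begin{remark}[\textbf{Relation to earlier results}]\leavevmode

\noindent$\bullet$ \textbf{Perfect user privacy.} At $\epsilon=0$, \eqref{eq:two} is the tradeoff of~\cite{guo}, whose endpoints are the results of~\cite{sj,spir}.

\noindent$\bullet$ \textbf{Perfect DB privacy.} At $\delta=0$, we have $D^*=\frac N{N-1}$ and $\alpha^*=\frac1{N-1}$ for every finite $\epsilon$. Relaxing user privacy alone saves nothing.

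\noindent$\bullet$ \textbf{No DB privacy.} For $\delta\ge\delta_T$, the optimum is the cost achieved in~\cite{zhao}.

\noindent$\bullet$ \textbf{The upper bound of \cite{alpir}.} That bound is \eqref{eq:two} with $\delta_1$ in place of $\delta_T$. If $K\ge3$ and $t>1$, strict convexity in $1/t$ gives $(1+M/t)^{K-1}<1+(N^{K-1}-1)/t$, that is, $\delta_T<\delta_1$. The bound is then loose for every $\delta>0$. If $K=2$, it is tight for all $\delta$ exactly when $N=2$ or $t\le N$.
\end{remark}

\section{Proof of Theorem \ref{thm:ub}: Upper Bound on $D^*(\epsilon,\delta)$}\label{sec:ub}
We begin with an example that shows the effect of repetition.

\subsection{Example with $N=3$, $K=2$, $\epsilon=\ln10$, and $\delta=1/21$}
To retrieve $W_1$, the user picks one DB uniformly. With probability $20/21$, it asks that DB for $W_1$ and the others for nothing. With probability $1/21$, it asks that DB for $W_1\oplus W_2$ and \emph{both} of the others for $W_2$.

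Each DB sees the requests $\emptyset,W_1,W_2,W_1\oplus W_2$ with probabilities $\frac{40}{63},\frac{20}{63},\frac2{63},\frac1{63}$. Retrieving $W_2$ exchanges the two middle values, so the largest ratio is $10$. The leakage is $1/21$ and the download cost is $23/21\approx1.095$, with no shared randomness. For the same budgets, the scheme of~\cite{alpir} has cost $53/42\approx1.262$ and uses $\alpha=3/14$.

\subsection{General construction}
Fix $m\in\{1,M\}$. Split each $W_i$ into equal sub-packets $W_{i,1},\dots,W_{i,m}$, and put $W_{i,0}=0$. As in~\cite{tsc}, a query is a vector $\mathbf x\in[0:m]^K$ with answer $\bigoplus_iW_{i,x_i}$. The zero vector receives an empty answer. Let
\[
\pi(0)=\frac{t(N-m)}{t(N-m)+m},\qquad \pi(1)=\dots=\pi(m)=\frac1{t(N-m)+m}.
\]
To retrieve $W_k$, draw the entries $x_i$, $i\ne k$, independently from $\pi$, and use them in all $N$ queries. For the $k$th entry, distribute the $N$ values $1,\dots,m,0,\dots,0$ among the DBs in uniformly random order. The choice $m=M$ gives the scheme of~\cite{zhao}, and $m=1$ gives the repetition scheme.

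\textbf{Analysis of correctness:} A DB with $x_k=0$ returns the interference $\bigoplus_{i\ne k}W_{i,x_i}$. Removing it from the other answers yields all $m$ sub-packets of $W_k$.

\textbf{Proof of $\epsilon$-user privacy:} A given DB has $x_k=0$ with probability $(N-m)/N$, and each other value with probability $1/N$. Therefore
\[
\Pr\{Q_n^{(k)}=\mathbf x\}=\frac{t(N-m)+m}{Nt}\;t^{\one(x_k\ne0)}\prod_{i=1}^K\pi(x_i),
\]
which varies with $k$ by a factor of at most $t$.

\textbf{Analysis of leakage and download cost:} Given the queries, the answers are equivalent to $W_k$ together with the interference. The interference is absent with probability $\pi(0)^{K-1}$. Otherwise it has $L/m$ uniform bits and is downloaded $N-m$ times. The leakage is thus $\delta=(1-\pi(0)^{K-1})/m$, and the limiting cost is $1+(N-m)\delta$. These are the points $P_T$ and $P_R$.

\textbf{Combining the three points:} Let $\nu\in[0,1]$ and let $M$ divide $L$. Split each message into a first part of $M\lfloor\nu L/M\rfloor$ bits and a second part. For the first part, choose $m\in\{1,M\}$ at random, independently of $k$, and run the scheme above.

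For the second part, run SPIR~\cite{spir} with independent queries. That is, use the scheme with $m=M$ and $t=1$, and let every DB add the same uniform sub-packet $S$ to its answer, including the answer to the zero vector. This part leaks nothing, and the law of its query at each DB does not depend on $k$. Such message splitting is also used in~\cite{guo,alpir}.

The resulting scheme is $\epsilon$-private and achieves $(1-\nu)P_S+\nu P$, where $P$ is any chosen point between $P_T$ and $P_R$. The segments $P_SP_T$, $P_SP_R$ and $P_RP_T$ give \eqref{eq:two} and \eqref{eq:three}. This proves Theorem~\ref{thm:ub}.

\section{Proof of Theorems \ref{thm:lb} and \ref{thm:region}: Lower Bounds}\label{sec:lb}
We first assume zero decoding error, and remove this assumption after stating the lemmas. As in~\cite{sj,alpir}, we condition on the messages one at a time. We do so in a random order, and separately for each realization of the queries.

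Let $(k,i_1,\dots,i_{K-1})$ be a uniformly random ordering of $[1:K]$, and let the user retrieve $W_k$. Put $U_j=\{i_1,\dots,i_j\}$ and $V_j=U_j\cup\{k\}$ for $j\in[0:K-1]$. For the realized queries $q$ and for $V\subseteq[1:K]$, define
\[
g_n(V)=\tfrac1LH(A_n\mid W_{V^c},Q=q),\qquad G(V)=\tfrac1LH(A\mid W_{V^c},Q=q).
\]
The function $g_n$ depends only on $q_n$. It is nondecreasing and submodular, because the increment from adding $i$ to $V$ is $\frac1LI(W_i;A_n,W_{(V\cup i)^c}\mid Q=q)$. The difference $G-g_n$ is a conditional entropy of $A$ given $A_n$ and $W_{V^c}$, so it is nonnegative and nondecreasing. Correctness gives $G(V_j)=G(U_j)+1$. We use the following notation:
\begin{align*}
a_{n,j}&=g_n(V_j)-g_n(V_{j-1}),& y_{n,j}&=g_n(V_j)-g_n(U_j),& f_{n,j}&=y_{n,j-1}-y_{n,j},\\
b_{n,j}&=\textstyle\sum_{l>j}a_{n,l},& \Gamma_{n,j}&=G(U_j)-g_n(U_j),& R_j&=\textstyle\sum_ng_n(V_j)-G(V_j),\\
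z_j&=G(U_j)-G(U_{j-1}),&\ell_j&=G(U_j)-G(\emptyset),&d_n(i)&=g_n([1:K])-g_n(\{i\}).
\end{align*}
All of these are nonnegative. Here $y_{n,j}$ is the desired information visible in one answer, and $R_j$ is the redundancy among the answers. We write $a_j,y_j,f_j,\Gamma_j$ for the sums over $n$, and sums over $j$ run over $[1:K-1]$ unless restricted further. Also put
\begin{gather*}
\ell=\ell_{K-1},\qquad R=R_{K-1},\qquad d_n=d_n(k)=\textstyle\sum_ja_{n,j},\qquad \gamma=G(\emptyset),\qquad s_n=g_n(\emptyset),\\
\rho=1-M\gamma,\qquad \rho_n=(1-Ms_n)^+,\qquad \Delta=\textstyle\sum_ng_n([1:K])-1-\gamma.
\end{gather*}
Directly from the definitions,
\begin{gather}
z_j=a_{n,j}+f_{n,j}+(\Gamma_{n,j}-\Gamma_{n,j-1})\quad\text{for every }n,\label{eq:z}\\
\ell_j+R_j=R_0+a_1+\dots+a_j,\qquad \Delta=\ell+R,\label{eq:R}\\
y_j=\rho-M\ell_j+R_j+\Gamma_j,\qquad \rho^+\le\rho_n\le\rho^++M\Gamma_{n,0}.\label{eq:y}
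\end{gather}
The normalized leakage of the realization is $G([1:K])-G(\{k\})=\ell$. Hence a scheme with parameters $(\delta,D,\alpha)$ satisfies
\begin{equation}\label{eq:cost}
\delta\ge\E\ell,\qquad D\ge1+\E\gamma+\E\Delta,\qquad\alpha\ge\E\gamma.
\end{equation}

\textbf{High and low databases.} We use the staircase decomposition of Kairouz \emph{et al.}~\cite{kov}. Fix $n$ and a query $q_n$. By user privacy, $\Pr\{Q_n^{(i)}=q_n\}$ is proportional to $1+(t-1)\zeta_i$ for some $\zeta_i\in[0,1]$. Averaging over the level sets of $\zeta$ gives
\[
\Pr\{Q_n^{(i)}=q_n\}=\sum_{\cH\subseteq[1:K]}\mu_n(q_n,\cH)\,t^{\one(i\in\cH)},\qquad\mu_n\ge0.
\]
The empty set can be absorbed into the term $\cH=[1:K]$. For the analysis only, we attach to DB$_n$ a nonempty random set $\cH_n$, drawn given $k$ and the queries with probability proportional to $\mu_n(q_n,\cH)t^{\one(k\in\cH)}$.

Call DB$_n$ \emph{high} if $k\in\cH_n$ and \emph{low} otherwise. Sums over the two classes are written $\sum_\hi$ and $\sum_\lo$. Let $J_n$ be the least $j\ge1$ with $i_j\in\cH_n$, or $K$ if there is none. A low DB has $J_n\le K-1$. From now on, a \emph{realization} consists of $k$, the queries and the sets $\cH_n$. Given a realization, the order $(i_1,\dots,i_{K-1})$ is uniform.

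The following five lemmas are proved in the appendices. The first collects the consequences of user privacy.

\begin{lemma}\label{lem:ex}
Fix a DB and omit its index. Let $w(i)=t^{\one(i\in\cH)}$, and let $F(i)\ge0$ depend only on $i$, $\cH$ and the query of this DB. For $j\in[1:K-1]$,
\begin{align}
\E[F(k)y_j]&=\E[F(i_j)\,a_j\,w(i_j)/w(k)],\tag{E1}\\
\E[\one_\lo\one(J\le j)b_j]&\le(j/t)\,\E[\one_\hi b_j],\tag{E2}\\
\E[\one_\hi\one(J>j)F(i_1)]&=t\,\E[\one_\lo\one(J=j)F(k)],\tag{E3}\\
\E[\one_\hi\one(J>j)f_j]&\le\tfrac t{j-1}\,\E\big[\one_\lo\one(J=j)\textstyle\sum_{l<j}a_l\big]\quad(j\ge2),\tag{E4}\\
\E[\one_\hi\one(J<K)F(i_J)]&\le\E[\one_\hi F(k)],\tag{E5}\\
\E[\one_\lo|\cH|F(i_J)]&\le\tau\,\E[\one_\hi F(k)].\tag{E6}
\end{align}
\end{lemma}

Let $u_j\propto(1+\frac Mt)^j$ and $v_j\propto(1+\frac1{Mt})^j$ be probability vectors on $[1:K-1]$. A bar denotes a tail sum, as in $\bar u_j=\sum_{l\ge j}u_l$. Summing the geometric series gives
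\begin{equation}\label{eq:uv}
tu_j+M\bar u_j=1/\delta_T,\qquad Mtv_j+\bar v_j=1/\delta_R,\qquad j\in[1:K-1].
\end{equation}

\begin{lemma}\label{lem:id}
Let $Z=(t-1)\big(\sum_\hi\sum_ju_ja_{n,j}+\sum_\lo\sum_{j<J_n}u_ja_{n,j}\big)$. If $\kappa+\lambda=1/\delta_T$, then
\begin{equation}\label{eq:main}
\E[\kappa\Delta+\lambda\ell-\rho]\ge\E\Big[tu_1R_0+\sum_ju_j(NR_j+\Gamma_j)-\lambda R+Z\Big].
\end{equation}
The right side is nonnegative if $\lambda\le Nu_{K-1}$. In particular, $\E\Delta\ge\delta_T\E\rho$.
\end{lemma}

\begin{lemma}\label{lem:small}
If $N\ge3$ and $t\le(N-\frac12)(K-1)$, then $M\E\Delta+(1/\delta_T-M)\E\ell\ge\E\rho$.
\end{lemma}

\begin{lemma}\label{lem:plane}
Let $N\ge3$ and assume \eqref{eq:range}. Define $\kappa,\lambda$ by $\kappa+\lambda=1/\delta_T$ and $M\kappa+\lambda=1/\delta_R$. Then $\lambda>0$, $\kappa\ge1/\tau-1\ge0$, and $\kappa\E\Delta+\lambda\E\ell\ge\E\rho$.
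\end{lemma}

\begin{lemma}\label{lem:leak}
We always have $N\E\ell\ge\min(\tau,1)\E\rho$. Under \eqref{eq:range}, $\E\ell\ge\delta_R\E\rho$.
\end{lemma}

\textbf{Vanishing error.} The proofs add up statements of two kinds. Those of the first kind concern a single DB and do not use correctness. Those of the second kind hold for a fixed realization, after averaging over the order. They compare Lipschitz functions of the normalized entropy vector of $(W_1,\dots,W_K,A_1,\dots,A_N)$, and they hold on the whole polyhedron defined by the Shannon inequalities, $H(W_V)=|V|L$ for all $V$, and $H(W_k\mid A)=0$.

By Hoffman's bound~\cite{hoffman}, the distance of a point from a fixed nonempty polyhedron is at most a constant times its largest constraint violation. Without the zero-error assumption, each statement of the second kind therefore holds up to $O(H(W_k\mid A,Q=q)/L)$, with a constant depending only on $N,K,t$. The expectation of this error tends to zero, so the lemmas apply to the limiting values of $\E\ell$, $\E\Delta$ and $\E\gamma$.

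\subsection{Achievable region and required shared randomness}
Assume \eqref{eq:range}, and let $\nu=\E\rho\le1$, so that $\E\gamma=(1-\nu)/M$. If $\nu\le0$, then \eqref{eq:cost} gives $(\delta,D,\alpha)\ge P_S$.

Otherwise, put $(x,y)=(\E\ell,\E\Delta)/\nu$. Lemmas~\ref{lem:id} and~\ref{lem:leak} give $y\ge\delta_T$ and $x\ge\delta_R$. We claim that $(x,y)$ dominates a point of the segment from $(\delta_R,M\delta_R)$ to $(\delta_T,\delta_T)$. For $N=2$, the endpoints coincide and the claim is immediate. For $N\ge3$, Lemma~\ref{lem:plane} gives $\delta_R\le\delta_T<M\delta_R$ and $\lambda x+\kappa y\ge1$, with equality at both endpoints. The claim follows.

By \eqref{eq:cost}, $(\delta,D,\alpha)\ge(1-\nu)P_S+\nu P$ for some $P$ between $P_R$ and $P_T$. Together with Theorem~\ref{thm:ub}, this gives the region in Theorem~\ref{thm:region}. Since $\delta_R\le\delta_T$, it also gives $\alpha^*$.

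The lower bound in \eqref{eq:alpha} follows from \eqref{eq:cost} and the first part of Lemma~\ref{lem:leak}. The upper bound follows from Theorem~\ref{thm:ub}, because $\delta_R\le\tau/M$ and $\delta_T<1/M$. This proves Theorem~\ref{thm:region}.

\subsection{Download cost}
Under \eqref{eq:range}, minimizing $D$ over the region just found gives $d(\epsilon,\delta)$. Now let $N\ge3$ and $t\le(N-\frac12)(K-1)$. By \eqref{eq:cost} and Lemmas~\ref{lem:id} and~\ref{lem:small},
\[
D\ge1+\delta_T+(1-M\delta_T)\E\gamma\ge1+\delta_T,\qquad D\ge\frac NM-\Big(\frac1{M\delta_T}-1\Big)\delta.
\]
The second inequality applies to the achievable point $P_R$, so \eqref{eq:star} fails. The two inequalities then say that $D\ge d(\epsilon,\delta)$, which proves Theorem~\ref{thm:lb}.

For Remark~\ref{rem:when}, it remains to note that $\delta_R=\delta_T$ when $N=2$, and that \eqref{eq:star} means $\kappa>M$ in Lemma~\ref{lem:plane}. This holds when $1/\tau>N$, and $\kappa=t-1$ when $K=2$.

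\section{Conclusions}
We determined the optimal download cost of AL-PIR for $N,K\ge2$ and all finite leakage budgets. With at least three DBs and a large enough user budget, redundant downloads lower the cost at a given DB leakage. The full tradeoff with shared randomness is determined under \eqref{eq:range}. It remains open for $N,K\ge3$ and $1<e^\epsilon<(N-\frac12)(K-1)$, where we have the exact download cost but only the bounds \eqref{eq:alpha} on $\alpha^*$.

\begin{appendices}

\section{Proof of Lemma \ref{lem:ex}}
Given the query of the DB and $\cH$, the probability of an ordering is proportional to $w(k)$. Exchanging $k$ and $i_j$ turns $y_j$ into $a_j$, which gives (E1).

For (E2), use $\one(J\le j)\le\sum_{l\le j}\one(i_l\in\cH)$, and exchange $k$ and $i_l$ in the $l$th term. This preserves $b_j$, makes the DB high, and multiplies the probability by $t$.

Next, replace $(k,i_1,\dots,i_j)$ by $(i_1,\dots,i_j,k)$. This maps the high orderings with $J>j$ bijectively onto the low orderings with $J=j$, and gives (E3). It also turns $g(U_j)-g(U_{j-1})$, which is at least $f_j$, into $a_{j-1}$. Given that the DB is low and $J=j$, the indices $i_1,\dots,i_{j-1}$ are exchangeable. By submodularity, the conditional mean of $a_l$ is nonincreasing for $l<j$. This gives (E4).

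Exchanging $k$ and $i_J$ gives (E5). Finally, $i_J$ is uniform on $\cH$ when the DB is low, and $k$ is uniform on $\cH$ when it is high. The ratio of the probabilities of these two events is $\frac{K-|\cH|}{t|\cH|}\le\frac\tau{|\cH|}$, which gives (E6).

The same arguments apply with $g$ replaced by any nondecreasing submodular function determined by the query.

\section{Proof of Lemma \ref{lem:id}}
Substituting \eqref{eq:R} into \eqref{eq:y} and averaging with the weights $u_j$, we get
\[
\sum_ju_jy_j=\rho-MR_0-M\sum_j\bar u_ja_j+\sum_ju_j(NR_j+\Gamma_j).
\]
By \eqref{eq:R} and \eqref{eq:uv}, $\Delta/\delta_T=(tu_1+M)R_0+\sum_j(tu_j+M\bar u_j)a_j$. Since $\kappa\Delta+\lambda\ell=\Delta/\delta_T-\lambda R$,
\[
\kappa\Delta+\lambda\ell-\rho=tu_1R_0+\sum_ju_j(NR_j+\Gamma_j)-\lambda R+\sum_ju_j(ta_j-y_j).
\]
By (E1), $\E[ta_{n,j}-y_{n,j}]=\E[(t-w(i_j)/w(k))a_{n,j}]$. The factor in parentheses is nonnegative, and is at least $t-1$ if DB$_n$ is high or $j<J_n$. This proves \eqref{eq:main}. The last claim is the case $\lambda=0$.

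\section{Proof of Lemma \ref{lem:small}}
Let $h=\frac1{K-1}\sum_j\bar u_j$. Since $u_j$ increases, $\frac12\le h\le1$. Averaging \eqref{eq:uv} over $j$ gives
\begin{equation}\label{eq:h}
1/\delta_T=M+tu_1=1/\tau+Mh.
\end{equation}
We apply Lemma~\ref{lem:id} with $\kappa=M$ and $\lambda=tu_1$. If $t\le N$, then $\lambda\le Nu_{K-1}$ and we are done. Let $t>N$. The hypothesis and \eqref{eq:h} give $\lambda\le Mh+\frac12\le Nh$.

Arrange the DBs in any order, and let $A_{<n}$ be the answers that precede $A_n$. Put
\[
r_{n,j}=\tfrac1LI(A_n;A_{<n}\mid W_{V_j^c},Q=q),\qquad r_n=r_{n,K-1}.
\]
Since $b_{n,j}=\frac1LI(A_n;W_{V_j^c}\mid Q=q)$, the chain rule gives
\begin{equation}\label{eq:r}
R_j=\sum_nr_{n,j},\qquad r_{n,j}\ge(r_n-b_{n,j})^+.
\end{equation}
For a high DB, use $N\sum_ju_jr_{n,j}\ge\lambda r_n-\lambda\sum_ju_jb_{n,j}$. For a low DB, use
\[
N\sum_ju_jr_{n,j}\ge\frac\lambda h\Big(\bar u_{J_n}r_n-\sum_{j\ge J_n}u_jb_{n,j}\Big).
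\]
Given the realization, $r_n$ is fixed, and $J_n$ is at most the position of any fixed element of $\cH_n$. That position is uniform on $[1:K-1]$, so the mean of $\bar u_{J_n}$ is at least $h$. With (E2), we obtain
\[
\E\Big[N\sum_ju_jR_j-\lambda R\Big]\ge-\E\sum_\hi\sum_la_{n,l}\sum_{j<l}\lambda u_j\Big(1+\frac{2j}t\Big).
\]
Let $p=(1+M/t)^{-(K-1)}$. Then $\lambda=Mp/(1-p)$, and $\sum_{j<l}u_j=t(u_l-u_1)/M\le t(1-p)u_l/M$. Also $1+2j/t\le(1+M/t)^{K-2}$ for $j\le K-2$. The innermost sum is therefore at most $t^2u_l/(t+M)$, which is at most $(t-1)u_l$ because $t,M\ge2$. The term $Z$ in \eqref{eq:main} covers this loss.

\section{Proof of Lemma \ref{lem:plane}}
For $K=2$, we have $\kappa=t-1$ and $\lambda=N=Nu_1$, so Lemma~\ref{lem:id} applies. Assume $K\ge3$. Then $1/\tau\ge M+\frac12$, so $\tau\le0.4$ and $t\ge5$. Put $M'=\frac M{M-1}\le2$ and $\chi=\frac1{K-1}$, and define
\[
C_j=\bar u_j-\bar v_j,\qquad c=\max_jC_j,\qquad\beta_j=t(v_j-u_j),\qquad\omega_j=\frac{M^2u_j-v_j}{M-1},\qquad\vartheta=\frac{N-\lambda}M,
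\]
with $C_1=C_K=0$. By \eqref{eq:R} and summation by parts, $N\sum_ju_jR_j-\lambda R=X-Y$, where
\[
X=\sum_j\omega_jR_j-\lambda R,\qquad Y=\frac1{M-1}\sum_{j\ge2}C_j(a_j-z_j).
\]
We bound $X$ from below and $Y$ from above in terms of
\[
x_n(i)=\frac{\big(M\min(d_n(i),\rho_n)-\rho_n\big)^+}{M-1}.
\]
This quantity vanishes for the short answers of the scheme with $m=M$, and detects the long answers of the scheme with $m=1$. Its two contributions will cancel by (E3).

\medskip\noindent\textbf{Step 1: The weights.} From \eqref{eq:uv},
\begin{equation}\label{eq:w1}
\bar\omega_j=N\bar u_j+\frac{C_j}{M-1}=\lambda+M'\beta_j,\qquad j\in[1:K-1].
\end{equation}
Let $P=(1+M/t)^{K-1}\le e^{M\tau}\le e$. Then $u_1=\chi M\tau/(P-1)\ge\chi/(e-1)$, while $v_1\le\chi$. The ratio $v_j/u_j$ decreases, so $v_j\le2u_j$ for all $j$. It follows that
\[
0\le C_j\le1-\bar u_j,\qquad\omega_j\ge Mu_j.
\]
By \eqref{eq:w1}, $\beta_j$ decreases. Its sum is zero.

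The sequence $\bar u_j-(K-j)\chi$, $j\in[1:K]$, is concave, vanishes at both ends, and is at least $C_j$. With $s=(j-1)\chi$, it equals
\[
s-\frac{P^s-1}{P-1}\le s-\frac{e^s-1}{e-1}\le\ln(e-1)-\frac{e-2}{e-1}<\frac18.
\]
By concavity, its mean over $[1:K-1]$ is at least half its maximum. Thus, with $h$ as in \eqref{eq:h},
\begin{equation}\label{eq:w2}
c\le\frac18,\qquad\frac{1+\chi+c}2\le h\le\frac{1+\chi}2+\frac18.
\end{equation}
Averaging \eqref{eq:w1} gives $\lambda=\chi\sum_jj\omega_j$ and $Nh\le\lambda\le Nh+\min(c,1-h)$. By \eqref{eq:h}, $\kappa\ge1/\tau-1$ and $tu_1\ge Mh+\frac12$. Using also $u_1\le\chi$, we get
\begin{equation}\label{eq:w3}
\frac{N(1+c)}2\le\lambda\le N,\qquad0\le\vartheta\le\frac34-\frac c2,\qquad(t-1)u_j\ge\frac{N+Mc}2.
\end{equation}
We shall also need
\begin{equation}\label{eq:w4}
\beta_j\le(M-1)\vartheta\bar u_j,\qquad C_j\le(1-\vartheta)\bar u_j.
\end{equation}
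The first inequality follows from \eqref{eq:w1} and $C_j\le\lambda(1-\bar u_j)$. For the second, $tu_j=\kappa+\lambda-M\bar u_j$, $\kappa\ge0$, $\kappa+\lambda\ge N$ and $\lambda\ge N/2$ give
\[
\frac{u_j-v_j}{u_j}\le\frac{\lambda-M\bar u_j}{M'(\kappa+\lambda-M\bar u_j)}\le\frac\lambda{M'N}\le\frac{\lambda-1}M=1-\vartheta,
\]
and we multiply by $u_j$ and take tail sums.

\medskip\noindent\textbf{Step 2: A lower bound on $X$.} Fix a realization. Choose a distribution on orders of the DBs in which the low DBs come first, and let $r_{n,j}$ now denote the average over this distribution. Then \eqref{eq:r} still holds. For low DBs, put
\[
\sigma_n=\min(d_n,\rho_n),\qquad\eta_n=M(\sigma_n-r_n)-\rho_n.
\]
Following the idea of a minimum-norm base~\cite{fujishige}, choose the distribution to minimize $\sum_\lo(\eta_n^+)^2$. It does not depend on $(i_1,\dots,i_{K-1})$. Let $\cP$ be the set of low DBs with $\eta_n>0$, and let $\cP'$ be the set of the other low DBs.

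We may assume that $\cP'$ precedes $\cP$ in every order used. Indeed, move $\cP'$ to the front, keeping the relative orders within $\cP$ and $\cP'$. This cannot lower any $r_n$ on $\cP$ or raise any $r_n$ on $\cP'$, and it preserves $\sum_\lo r_n$. If some $r_n$ on $\cP$ rose, mixing in a small amount of the new distribution would lower the objective. So no $r_n$ changes.

For low DBs, let $\xi_{n,j}=r_{n,j}-\one(j\ge J_n)(r_n-b_{n,j})\ge0$. We claim that, for each $j$,
\begin{equation}\label{eq:claim}
\sum_\lo\one(J_n\le j)\,\eta_n^+\le\Gamma_j+R_0+M\sum_\lo\xi_{n,j}+\sum_\hi r_{n,j}.
\end{equation}
We may assume that the left side is positive, so that $|\cP'|\le M$. Let $I_n=d_n-b_{n,j}$, which equals $\frac1LI(W_{U_j};A_n\mid W_{V_j^c},Q=q)$. Let $I'_n\ge0$ be the same information conditioned also on $A_{<n}$, averaged over the orders. Then $I'_n=I_n+r_{n,0}-r_{n,j}$ and $\sum_nI'_n=\ell_j$. Since $y_j\ge0$, \eqref{eq:y} gives
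\[
\Gamma_j\ge\ell_j-\rho+\sum_nT_n,\qquad T_n=(M-1)I'_n-r_{n,j}=MI'_n-I_n-r_{n,0}.
\]
There are three kinds of terms.
\begin{itemize}
\item Since $\cP'$ comes first, each $n\in\cP'$ has $I_n\le\sum_{n'\in\cP'}I'_{n'}$. Hence $\sum_{\cP'}T_n\ge-R_0$.
\item For high $n$, and for $n\in\cP$ with $J_n>j$, we use $T_n\ge-r_{n,j}$. In the latter case $r_{n,j}=\xi_{n,j}$.
\item For $n\in\cP$ with $J_n\le j$, we have $I'_n=d_n-r_n-\xi_{n,j}+r_{n,0}$. Therefore
\[
T_n\ge\eta_n-M\xi_{n,j}+\big[\rho_n+M(d_n-\sigma_n)-I_n\big].
\]
The bracket is nonnegative because $I_n\le d_n$. It is also at least $\rho-\ell_j$, because $I_n\le\ell_j$. We use the second bound for one such $n$, and the first for the rest.
\end{itemize}
Adding these bounds proves \eqref{eq:claim}.

By \eqref{eq:w1}, the contribution of a low DB to $X$ is
\[
M'\beta_{J_n}r_n+\sum_j\omega_j\xi_{n,j}-\sum_{j\ge J_n}\omega_jb_{n,j}.
\]
Given the realization, the mean of $\beta_{J_n}$ is nonnegative, because $\beta$ decreases with sum zero and $J_n$ is at most a uniform position. Also $M'r_n\ge x_n(k)-\eta_n^+/(M-1)$. By \eqref{eq:w4}, the mean of the first term is therefore at least that of $\beta_{J_n}x_n(k)-\vartheta\bar u_{J_n}\eta_n^+$.

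By \eqref{eq:r} and $\sum_j\omega_j=N$, a high DB contributes at least $(1-\frac\lambda N)\sum_j\omega_jr_{n,j}-\frac\lambda N\sum_j\omega_jb_{n,j}$. Now multiply \eqref{eq:claim} by $\vartheta u_j$ and sum over $j$. The terms in $\xi$ and $r$ are absorbed, because $\omega_j\ge M\vartheta u_j$ and $(1-\frac\lambda N)\omega_j\ge\frac{M^2}N\vartheta u_j\ge\vartheta u_j$. After applying (E2), we have
\begin{equation}\label{eq:X}
\E X\ge\E\Big[\sum_\lo\beta_{J_n}x_n(k)-\vartheta R_0-\vartheta\sum_ju_j\Gamma_j-\sum_\hi\sum_j\omega_j\Big(\frac\lambda N+\frac jt\Big)b_{n,j}\Big].
\end{equation}

\medskip\noindent\textbf{Step 3: An upper bound on $Y$.} Let $o_n=(d_n-\rho_n)^+$. Let $a'_j$ be the sum of $a_{n,j}$ over all DBs other than the low ones with $J_n=j$. We show that, for every realization and order,
\begin{align}
Y\le{}&\sum_\hi\Big[C_{J_n}x_n(i_1)+\sum_{2\le j<J_n}C_jf_{n,j}+c\,\one(J_n<K)\,d_n(i_{J_n})\Big]+\sum_jC_j(\Gamma_j-\Gamma_{j-1})\nonumber\\
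&+cM'\Big[\Gamma_0+MR_0+Ma'_1+\sum_{j\ge2}a'_j\Big]+c\sum_\lo\big[(1+M')y_{n,1}+o_n\big].\label{eq:Y}
\end{align}
If no DB is low, then $a_j=a'_j$ and this is clear. Otherwise, consider a step $j\ge2$. If some low DB$_n$ has $J_n\ne j$, then \eqref{eq:z} gives
\[
\frac{a_j-z_j}{M-1}\le z_j+\frac{a_{n,j}}{M-1}\le M'a'_j+f_{n,j}+\Gamma_j-\Gamma_{j-1}.
\]
Over all such steps, the terms $f_{n,j}$ sum to at most $\sum_\lo y_{n,1}$.

At most one step $j\ge2$ remains, and at that step every low DB has $J_n=j$. Let $m\le M$ be the number of high DBs, and put $\hat z=\min(z_j,\rho^+)$. A low DB has $a_{n,j}\le\min(z_j,d_n)\le\hat z+o_n+M\Gamma_{n,0}$. Using $a_{n,j}\le z_j$ for one low DB and this bound for the other $M-m$, we get
\begin{equation}\label{eq:crit}
\frac{a_j-z_j}{M-1}\le\frac{M-m}{M-1}\hat z+\frac{a'_j}{M-1}+\sum_\lo(o_n+M'\Gamma_{n,0}).
\end{equation}
If $\rho\le0$, then $\hat z=0$ and we are done. Otherwise, for high DBs put
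\[
\theta_n=\frac{\big(M\min(y_{n,1}/\rho,1)-1\big)^+}{M-1}\in[0,1].
\]
Then $(M-1)\sum_\hi\theta_n\ge M\min(\sum_\hi y_{n,1}/\rho,1)-m$. By \eqref{eq:y}, $\sum_\hi y_{n,1}\ge\rho-M\ell_1-\sum_\lo y_{n,1}$. By \eqref{eq:R}, $\ell_1\le R_0+a'_1$. Hence
\[
\frac{M-m}{M-1}\hat z\le\sum_\hi\theta_n\hat z+M'\Big(MR_0+Ma'_1+\sum_\lo y_{n,1}\Big).
\]
Since $y_{n,1}\le d_n(i_1)$, \eqref{eq:y} gives $\theta_n\rho\le x_n(i_1)+M'\Gamma_{n,0}$. From $\theta_n\hat z\le\min(z_j,\theta_n\rho)$ and \eqref{eq:z},
\[
\theta_n\hat z\le a_{n,j}+(\Gamma_{n,j}-\Gamma_{n,j-1})+M'\Gamma_{n,0}+\min\big(f_{n,j},x_n(i_1)\big).
\]
Bound the minimum by $x_n(i_1)$ if $j=J_n$, by $f_{n,j}$ if $j<J_n$, and by $y_{n,J_n}\le d_n(i_{J_n})$ if $j>J_n$. Substituting into \eqref{eq:crit} and multiplying by $C_j\le c$ completes the proof of \eqref{eq:Y}.

\medskip\noindent\textbf{Step 4: Collecting terms.} Multiplying (E3) by $v_j-u_j$ and summing over $j$ gives
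\[
\E\sum_\hi C_{J_n}x_n(i_1)=\E\sum_\lo\beta_{J_n}x_n(k),
\]
so these terms of \eqref{eq:X} and \eqref{eq:Y} cancel. Lemma~\ref{lem:ex} also gives
\begin{align*}
\E\sum_\hi\sum_{2\le j<J_n}C_jf_{n,j}&\le\beta_1\,\E\sum_\lo\sum_{j<J_n}a_{n,j}&&\text{by (E4) and }tC_j\le(j-1)\beta_1,\\
\E\sum_\hi\one(J_n<K)d_n(i_{J_n})&\le\E\sum_\hi d_n&&\text{by (E5)},\\
\E\sum_\lo\sum_{j>J_n}a_{n,j}&\le\tau\,\E\sum_\hi d_n&&\text{by (E6) and }b_{n,J_n}\le d_n(i_{J_n}),\\
\E\sum_\lo y_{n,1}&\le\E\Big[\sum_\lo\one(J_n>1)a_{n,1}+\frac1t\sum_\hi a_{n,1}\Big]&&\text{by (E1)},\\
\E\sum_\lo o_n&\le\tau\,\E\Big[\sum_\hi d_n+R_0+\Gamma_0\Big]&&\text{by (E6)}.
\end{align*}
In the last line, we take $F=(g_n([1:K])-s_n-\rho_n)^+$. Then $o_n\le F\le d_n+(y_{n,0}-\rho^+)^+$, and $\sum_n(y_{n,0}-\rho^+)^+\le(y_0-\rho^+)^+\le R_0+\Gamma_0$.

Insert all these bounds into \eqref{eq:main}, and write $\sum_ju_j\Gamma_j=\Gamma_0+\sum_j\bar u_j(\Gamma_j-\Gamma_{j-1})$ and $d_n=\sum_ja_{n,j}$. The result is the expectation of a linear combination of nonnegative variables. We check each coefficient, using \eqref{eq:w2}--\eqref{eq:w4} and $MM'\le M+2$.
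\begin{enumerate}
\item For $\Gamma_j-\Gamma_{j-1}$, it is $(1-\vartheta)\bar u_j-C_j\ge0$.
\item For $\Gamma_0$, it is $1-\vartheta-c(M'+\tau)\ge\frac14-1.9c>0$.
\item For $R_0$, it is $tu_1-\vartheta-c(MM'+\tau)\ge\frac N2-\frac34-\frac{M+2.4}8>0$.
\item For $a_{n,j}$ with $n$ low and $j<J_n$, it is at least $(t-1)u_j-\beta_1-c(NM'+1)$. Since $\beta_1=(N-\lambda)/M'\le\frac12(1-c)(M-\frac1M)$, this is at least
\[
\frac N{2M}-c\Big(2M'+1+\frac1{2M}\Big)\ge\frac12+\frac1{2M}-\frac18\Big(3+\frac9{2M}\Big)>0.
\]
\item For $a_{n,1}$ with $n$ high, it is
\[
(t-1)u_1-c\Big(1+\tau M'+\tau+MM'+\frac{1+M'}t\Big)\ge\frac N2-\frac{M+4.8}8>0.
\]
\item For $a_{n,l}$ with $n$ high and $l\ge2$, it is
\[
(t-1)u_l-\sum_{j<l}\omega_j\Big(\frac\lambda N+\frac jt\Big)-c(1+\tau M'+\tau+M').
\]
The last term is at most $4.2/8=0.525$. Let $s=1-\bar u_l\le1-\chi$. Then $(t-1)u_l\ge Mh+\frac12+Ms-u_{K-1}$ and $\sum_{j<l}\omega_j\le Ns$. Since $\omega_{K-1}\ge Nu_{K-1}$, $h\ge u_{K-1}$ and $N\tau\le1.2$,
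\[
\sum_{j<l}\frac{j\omega_j}t\le\tau(\lambda-\omega_{K-1})\le1.2(h-u_{K-1})+0.4c.
\]
As $(M-1.2)h\ge0.4(1+c)$, the coefficient is at least $\frac38-(\lambda-M)s$. Finally, $\lambda\le Nh+\frac18$ and \eqref{eq:w2} give
\[
\lambda-M\le\tfrac32\chi-(N-3)\big(\tfrac38-\tfrac\chi2\big)\le\tfrac32\chi.
\]
Hence $(\lambda-M)s\le\frac32\chi(1-\chi)\le\frac38$.
\end{enumerate}
All the coefficients are nonnegative, and the lemma follows.

\section{Proof of Lemma \ref{lem:leak}}
By (E1), $\E y_j\le t\,\E a_j$. Also $y_j\ge y_0-\sum_lf_l\ge\rho-\sum_lf_l$. Averaging over $j$ and using \eqref{eq:z}, we get
\[
\E\rho\le\E\sum_j(f_j+a_j/\tau)\le N\max(1,1/\tau)\,\E\ell.
\]
This is the first claim. For the second, we distinguish two cases.

\medskip\noindent\textbf{Case $N=2$.} Fix $j$, write $G_j=G(U_j)$, and put
\[
X_n=\min(g_n(U_j),1)-\min(g_n(V_{j-1}),1)\le z_j.
\]
Exchanging $k$ and $i_j$ changes the sign of $X_n$. Thus $\E[X_n/w(k)]=0$, with $w$ as in Lemma~\ref{lem:ex}, and so $\E[tX_n^+-X_n^-]\ge0$. We claim that
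\begin{equation}\label{eq:n2}
\sum_{n=1}^2(tX_n^+-X_n^-)\le tz_j-(1-G_j).
\end{equation}
Recall that $g_1(V_{j-1})+g_2(V_{j-1})\ge1+G_{j-1}$.

Suppose $G_j\le1$. Then $X_1+X_2\le z_j-(1-G_j)$. This follows from the inequality just recalled if both $g_n(V_{j-1})<1$, and otherwise one $X_n$ is at most $G_j-1$. If both $X_n$ are positive, multiply by $t$. If not, add $(t-1)\sum_nX_n^+\le(t-1)z_j$. Either way we obtain \eqref{eq:n2}.

Suppose $G_j>1$. If at most one $X_n$ is positive, \eqref{eq:n2} is clear. Otherwise both $g_n(V_{j-1})<1$, so $X_1+X_2\le1-G_{j-1}\le z_j$, and \eqref{eq:n2} again holds.

Taking expectations gives $\E(1-G_j)\le\frac t{t+1}\E(1-G_{j-1})$. Iterating, $\E(\rho-\ell)\le(1-\delta_R)\E\rho$, as required.

\medskip\noindent\textbf{Case $N\ge3$.} Put $\psi=tv_1-1$ and $\phi_j=\frac NM(1-\bar v_j)$. By \eqref{eq:uv},
\[
tv_j-\bar v_j=\psi+\phi_j,\qquad1/\delta_R=N\bar v_j+M(\psi+\phi_j).
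\]
If $K=2$, then $\psi=t-1\ge0$. If $K\ge3$, averaging \eqref{eq:uv} gives $tv_1\ge1/\tau-1/M\ge M$, so again $\psi\ge0$. Let $v'_j=2v_j$ for $j<K-1$, and let $v'_{K-1}=v_{K-1}+\psi$. Then $tv_{K-1}-v'_{K-1}=\phi_{K-1}$, and
\begin{equation}\label{eq:vp}
tv_j-v'_j\ge M(1-v_{K-1})\ge\phi_j+M(\bar v_j-v_{K-1}),\qquad j<K-1.
\end{equation}

Hats denote quantities computed from $\hat g_n=\min(g_n,s_n+\rho_n)$. This function is nondecreasing, submodular and determined by $q_n$, and $\hat a_{n,j}+\hat f_{n,j}\le z_j$. For a high DB, set $p_{n,j}=\bar v_j$. For a low DB, set $p_{n,j}$ equal to $v'_j$, $tv_j$ or $tv_j-\phi_j$ according as $j<J_n$, $j=J_n$ or $j>J_n$. We first show that
\begin{equation}\label{eq:p}
\E\sum_j\Big[\sum_\hi v_j\hat y_{n,j}+\sum_\lo v'_j\hat y_{n,j}\Big]\le\E\sum_n\sum_jp_{n,j}\hat a_{n,j}.
\end{equation}
By (E1), the left side is the expectation of a combination of the $\hat a_{n,j}$. For a high DB, the coefficient is at most $v_j$. For a low DB, it is $tv_j$ if $i_j\in\cH_n$, and $v'_j$ otherwise.

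Let $\chi=1/(K-1)$. Passing to the coefficients $p_{n,j}$ loses at most $\phi_{K-1}\one(|\cH_n|\ge2)\hat d_n(i_{J_n})$ on a low DB, and loses nothing if $K=2$. For $K\ge3$, we have $\phi_{K-1}\le\frac NM(1-\chi)$ and $N\tau\le M$. By (E6), the expected loss is then at most $\frac{1-\chi}2\E[\one_\hi\hat d_n]$.

On a high DB, we gain at least $\sum_j\bar v_{j+1}\hat a_{n,j}$. The sequence $\E[\one_\hi\hat a_{n,j}]$ is nonincreasing by submodularity, and $\bar v_{j+1}$ is nonincreasing with mean at least $\frac{1-\chi}2$. By Chebyshev's sum inequality, the expected gain covers the loss. This proves \eqref{eq:p}.

It now suffices to show that, for every realization and order,
\[
\Phi:=\frac\ell{\delta_R}-\rho+\sum_jv_j\hat y_j+\Theta-\sum_n\sum_jp_{n,j}\hat a_{n,j}\ge0,\qquad
\Theta:=\sum_\lo\Big(\sum_{j<K-1}v_j\hat y_{n,j}+\psi\hat y_{n,K-1}\Big).
\]
Let DB$_{n_0}$ have the largest $s_n$, and put $\rho'=\rho+\Gamma_0=y_0-R_0$. Then
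\begin{equation}\label{eq:rhop}
\rho'=1+\gamma-\sum_ns_n\ge1-\sum_{n\ne n_0}s_n\ge1-Ms_{n_0}.
\end{equation}
Hence $\hat y_0=\sum_n\min(y_{n,0},\rho_n)\ge\rho_{n_0}\ge\rho$. Since $\sum_jv_j\hat y_j\ge\hat y_0-\sum_j\bar v_j(Nz_j-\hat a_j)$,
\[
\Phi\ge\hat y_0-\rho_{n_0}+\Theta+\sum_j\Big[M(\psi+\phi_j)z_j-\sum_n(p_{n,j}-\bar v_j)\hat a_{n,j}\Big].
\]
We have $p_{n,j}-\bar v_j\le\psi+\phi_j$, and this difference is zero for a high DB. If some DB is high, every bracket is nonnegative and we are done.

Suppose that all DBs are low, and put $\zeta_j=\hat a_j-Mz_j\le\min_n\hat a_{n,j}$. Since $\hat g_n(U_{K-1})-s_n\le\min(\ell,\rho_n)$, we have $\sum_j\zeta_j\le\hat y_{K-1}-\hat y_0+\rho_{n_0}$. Therefore
\begin{equation}\label{eq:Phi}
\Phi\ge tv_1(\hat y_0-\rho_{n_0})+\sum_{j<K-1}v_j\hat y_j+\sum_jB_j,\qquad B_j=\sum_n(tv_j-p_{n,j})\hat a_{n,j}-\phi_j\zeta_j.
\end{equation}
Here $B_j\ge0$ if $j=1$, if $\zeta_j\le0$, or if some $J_n\ne j$. So we may assume that all $J_n$ equal some $J\ge2$, and that $\zeta_J>0$. In particular, $K\ge3$.

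Every $\hat a_{n,J}$ is then positive, so every $\rho_n>0$ and truncation has no effect before step $J$. Thus $\hat y_0-\rho_{n_0}\ge R_0$, and by \eqref{eq:rhop},
\[
N\zeta_J\le\sum_n(\rho_n-y_{n,0})\le M\rho'+\rho_{n_0}-y_0\le M\rho'.
\]
This gives $B_J\ge-(1-\bar v_J)\rho'$. For $j<J$, \eqref{eq:vp} gives $B_j\ge M(\bar v_j-\bar v_J)a_j$, while \eqref{eq:R} and \eqref{eq:y} give $\hat y_j\ge\rho'-M(R_0+a_1+\dots+a_j)$. Consequently,
\[
\sum_{j<J}v_j\hat y_j\ge(1-\bar v_J)\rho'-MR_0-M\sum_{j<J}(\bar v_j-\bar v_J)a_j.
\]
Substituting into \eqref{eq:Phi} yields $\Phi\ge(tv_1-M)R_0\ge0$, which completes the proof.

\end{appendices}
\end{document}
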